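# Exact Feature Pruning using Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalasani et al. (2020) showed that $\ell_\infty$-adversarial training pushes the weights of weak features toward zero in 1-layer networks, and observed sparse attributions in deep ones. A zero weight is a worst-case guarantee: no value of that feature can affect the prediction. We prove a guarantee of this kind with no restriction on the model.

Let the features be independent and regular (for example uniform or Gaussian), or Gaussian with a diagonally dominant precision matrix. Let the labels be arbitrary apart from a little noise. We show that every minimizer of the robust error has a set $J$ of features, *of size independent of the dimension*, with the following property: outside a set of inputs of probability $\delta$, each robust prediction survives *every* change to the features outside $J$. For a classifier with small excess robust error, such as a well-trained deep network, the guarantee degrades linearly in that excess. For the logistic loss and independent features, we also show that the Shapley attributions of the optimal robust margin concentrate in $\ell_1$ on a bounded set of features, so their Gini index tends to 1 whenever they are not negligible.

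## 1. Introduction

Two kinds of evidence suggest that adversarial training makes models easier to explain.

**Sparse Attributions:** Chalasani et al. (2020) found that $\ell_\infty(\varepsilon)$-adversarial training raises the Gini index of Integrated Gradients (IG) and Shapley-based attributions. Their theory describes the expected effect of one SGD step on a 1-layer network. They single out two harder problems: understanding the minimizer of the adversarial risk, and treating general networks.

**Sufficient Reasons:** A set of features is a *sufficient reason* for a prediction if every input that agrees with the given one on those features receives the same prediction (Shih et al., 2018; Ignatiev et al., 2019). A sparse linear model has short sufficient reasons. For neural networks the requirement is usually relaxed to a small neighborhood of the input (Huang & Marques-Silva, 2023), and adversarial training has been observed to shorten these relaxed explanations (Wu et al., 2024).

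In a linear model, ignoring small changes of a feature is the same as ignoring all changes. A nonlinear model can ignore a group of features on typical inputs and still use them on rare ones. Our question is therefore:

> Does optimal training against small perturbations of all features force an unrestricted model to ignore arbitrary perturbations of almost all features?

Our contributions are as follows.

*Exact Pruning at the Optimum:* The answer is yes (Theorem 3.1). One set of features, of dimension-free size, is a sufficient reason for nearly all robust predictions of an optimal classifier. The theorem allows any number of classes and has a version for approximate minimizers. Theorem 3.2 treats the logistic loss.

*Concentration of Attributions:* For every group of features, we bound the group's total absolute Shapley attribution by the damage an adversary can do by overwriting it (Theorem 4.1). The constant does not depend on the size of the group. This gives sparseness in the Gini sense.

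*Necessity of the Hypotheses:* The conclusion fails for natural training, for $\ell_2$ adversaries and for noiseless labels. The number of retained features must in general be exponential in $1/\varepsilon^2$ (Proposition 5.1).

## 2. Setup and Assumptions

Data points $(x,y)$ have $x\in\mathbb R^d$ and one of $m\ge2$ labels. The law of $x$ is $\mu$, and the interior of its support is a box $\Omega=\prod_i\Omega_i$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $C$ denotes absolute constants. For $J\subset[d]$ we write $I=[d]\setminus J$. We identify a set $G\subset\Omega_J$ with the cylinder $G\times\Omega_I$.

**Assumption FEAT-REG.** One of the following holds.

- **(a)** The features are independent. Each has a log-concave density and is an increasing $\sigma$-Lipschitz function of a standard Gaussian. In this case put $\alpha=1$.
- **(b)** The features are Gaussian with covariance $\Sigma\preceq\sigma^2\mathrm{Id}$. For some $\alpha\in(0,1]$, the precision matrix $\Theta=\Sigma^{-1}$ satisfies $\sum_{j\ne i}|\Theta_{ij}|\le(1-\alpha)\Theta_{ii}$ for all $i$.

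Case (a) includes the uniform distribution on $[0,1]^d$. Increasing $\sigma$ if necessary, we take $0<\varepsilon\le\sigma$.

**Assumption LABEL-NOISE.** $P(y=c\mid x)\ge\rho>0$ for every class $c$ and every $x$.

The labels may otherwise depend on all $d$ features in any way. The learner can enforce this assumption by replacing each label with a uniformly random one with probability $m\rho\le1/2$. A minimizer for the noisy labels is then within $2\rho$ of the optimal robust error for the original ones.

Our bounds use the following quantities, neither of which involves $d$. For $\delta\in(0,1)$,

$$\Lambda=\frac{\sigma}{\alpha\varepsilon},\qquad k(\delta)=\exp\Big(C\delta^{-2}\Big[\Lambda\log\frac1{\rho\delta}\Big]^{10}\Big).$$

## 3. Analysis of the Optimum of Adversarial Training

For a Borel classifier $F:\mathbb R^d\to[m]$, the inputs robustly assigned to class $c$ form the set

$$U_c=\{x\in\Omega: F(x')=c\text{ whenever }\|x'-x\|\le\varepsilon\}.$$

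The *robust error* of $F$ is $P(x\notin U_y)$. Its *excess* is measured from the infimum over all Borel classifiers.

**Theorem 3.1 (Exact Feature Pruning).** *Assume FEAT-REG and LABEL-NOISE, and let $k=k(\delta/m)$. Let $F$ be any classifier with excess robust error $\Delta\le1/k$. Then there are a set $J$ of at most $k$ features and sets $G_1,\dots,G_m\subset\Omega_J$ such that*

$$\sum_c\mu(U_c\setminus G_c)\le\delta,\qquad \mu(G_c\setminus U_c)\le\frac{2\Delta}{\rho}\quad\text{for each }c.$$

*If $\Delta=0$, the sets can be chosen so that, for every $x_J\in G_c$,*

$$F(x')=c\quad\text{for all }x'\text{ with }\|x'_J-x_J\|\le\varepsilon\text{ and }x'_I\in\Omega_I.$$

For two classes, minimizers exist (Pydi & Jog, 2021; Bungert et al., 2023).

The last statement covers all values of the pruned features, including values chosen by an adversary and values the data almost never take. Training against perturbations of size $\varepsilon$ thus buys immunity to perturbations of any size on all but $k$ features.

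When $\Delta>0$, the rule "$x_J\in G_c$ implies a robust prediction $c$" fails with probability at most $2\Delta/\rho$. Better training makes the rule more precise *without increasing the bound on its length*. The architecture plays no role. For two classes and bounded data, idealized adversarial training of wide ReLU networks, followed by thresholding, can make $\Delta$ arbitrarily small (Li & Telgarsky, 2023).

We next take $y\in\{\pm1\}$ and the logistic loss $g(z)=\log(1+e^z)$. The *robust margin* and the adversarial risk of a score function $F$ are

$$M_y(x)=\inf_{\|x'-x\|\le\varepsilon}yF(x'),\qquad R(F)=\mathbb E\,g(-M_y(x)).$$

A minimizer of $R$ over Borel $F:\mathbb R^d\to[-\infty,\infty]$ exists (Frank & Niles-Weed, 2023). An adversary who may first overwrite all features outside $J$ lowers the margin to $M_y^J(x)=\inf_{z\in\Omega_I}M_y(x_J,z)$. Define

$$\operatorname{Gap}(J)=\sum_{y=\pm1}\mathbb E_{x\sim\mu}\big[M_y(x)-M_y^J(x)\big].$$

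For a 1-layer network, $M_y(x)=y\langle w,x\rangle-\varepsilon\|w\|_1$. There $\operatorname{Gap}(J)=0$ exactly when the weights outside $J$ vanish.

**Theorem 3.2 (Pruning under the Logistic Loss).** *Assume FEAT-REG and LABEL-NOISE. There is a set $J$ of at most $k(\delta)$ features such that every minimizer $F$ of $R$ has $\operatorname{Gap}(J)\le\delta$. In particular, $\mathbb E\,g(-M_y^J(x))\le R(F)+\delta$.*

The proofs are in Appendices D and E. To see the idea, let $U$ be the robust region of one class and $V$ that of the others. We first find $J$ such that, for most values of $x_J$ occurring in $U$, the conditional probability of $V$ is tiny. The main difficulty is to replace "tiny" by "zero".

A tiny set has a much larger neighborhood. Abandoning such a piece of $V$ should therefore free more room for $U$ than it costs. This fails if the rest of $V$ already blocks that room. We enlarge the bulk of $V$ to a hull, chosen so that every set outside it has a substantial unblocked neighborhood. Optimality then leaves no part of $V$ outside the hull.

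## 4. Feature Attribution using Shapley Values

Draw an input $x$ and a baseline $\tilde x$ independently from $\mu$. Let $\mathrm{SH}(x,\tilde x)\in\mathbb R^d$ be the Shapley value of the game $S\mapsto M_y(x_S,\tilde x_{[d]\setminus S})$. This is the type of attribution that DeepSHAP approximates (Lundberg & Lee, 2017).

We attribute the margin because the risk depends on $F$ only through its margins. For a 1-layer network, this gives the attributions of the logit, up to sign.

Being close to a function of few features does not give sparseness in $\ell_1$. For standard Gaussian inputs, $x_1+\frac1d\sum_ix_i$ is very close to $x_1$. Yet a constant share of its absolute attribution is spread over all the features. Optimality excludes this behavior.

**Theorem 4.1 (Attribution of a Group of Features).** *Assume FEAT-REG(a) and LABEL-NOISE, and let $F$ minimize $R$. For every $J\subset[d]$ and $y=\pm1$,*

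$$\mathbb E\sum_{i\notin J}|\mathrm{SH}_i(x,\tilde x)|\le\frac{\sigma}{\rho^4\varepsilon}\operatorname{Gap}(J).$$

*If $F$ is Lipschitz, then also $\mathbb E\sum_{i\notin J}|\partial_iM_y(x)|\le\operatorname{Gap}(J)/(4\rho^4\varepsilon)$.*

The proof is in Appendix F.

**Corollary 4.2.** *Fix $\sigma,\varepsilon,\rho$ and $t>0$. Uniformly over the distributions and minimizers in Theorem 4.1,*

$$P\big(\|\mathrm{SH}\|_1\ge t\text{ and }\operatorname{Gini}(|\mathrm{SH}|)\le1-t\big)\to0\qquad\text{as }d\to\infty.$$

*Proof.* The Gini index is 1 minus twice the area under the Lorenz curve. That curve is convex, so

$$\operatorname{Gini}(|\mathrm{SH}|)\ge1-\frac{|J|}d-\frac{\sum_{i\notin J}|\mathrm{SH}_i|}{\|\mathrm{SH}\|_1}.$$

Take $J$ from Theorem 3.2, and apply Theorem 4.1 and Markov's inequality. Let $d\to\infty$ and then $\delta\to0$. ∎

If $\mu=N(0,\sigma^2\mathrm{Id})$ and $F$ is Lipschitz, the same conclusions hold for gradients integrated along the arc $\tilde x\cos s+x\sin s$, $0\le s\le\pi/2$. Indeed, position and velocity on this arc are independent and each has law $\mu$, so the gradient bound applies. We do not prove a corresponding statement for straight-line IG.

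## 5. Necessity of the Hypotheses

**Proposition 5.1.** *Let $\mu=N(0,\mathrm{Id})$ and $m=2$. In (a)–(c), consider the conclusion of Theorem 3.1 with $\delta=0.1$ and $\Delta=0$.*

- *(a) For small $\varepsilon$ and $\rho=1/4$, some choice of dimension and labels forces $|J|\ge e^{c/\varepsilon^2}$, where $c>0$ is absolute.*
- *(b) For natural training, or an $\ell_2$ adversary of radius at most $0.01$, some labels with $\rho=1/4$ force $|J|>d/10$.*
- *(c) Without label noise, some labels force $J=[d]$ for every $\varepsilon$.*
- *(d) For any labels, there are classifiers of arbitrarily small excess for which no cylinder of positive measure over any $J\ne[d]$ lies in a robust region.*

The proof is in Appendix G. Part (d) shows that exact pruning cannot be deduced from robustness alone, or from an approximation theorem in $L^1(\mu)$.

## 6. Related Work

Beyond the 1-layer analysis of Chalasani et al. (2020), the closest work on saliency is Lunk et al. (2026). They study a total-variation form of adversarial training for two-layer networks. In a limit with vanishing attack radius, it selects a Bayes classifier minimizing an $\ell_1$ gradient penalty plus a Barron seminorm. Their theorem does not bound the number of features used.

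The closest mathematical results are junta theorems. Following Friedgut (1998), Austin (2016) showed that $\ell_\infty$-Lipschitz functions on connected, locally connected product spaces are close in $L^1$ to functions of boundedly many coordinates. He noted that the approximation cannot be uniform. Dinur et al. (2008) showed that independent sets in graph powers are almost contained in juntas, and we borrow their thresholding of conditional measures. These theorems allow errors inside the cylinders, whereas a sufficient reason allows none. Lemma C.1 is a quantitative variant of Austin's theorem, combined with the iteration of Gromov & Milman (1983).

The link between robust error and matchings is due to Bhagoji et al. (2019) and Pydi & Jog (2021). Bungert et al. (2023) used submodularity of the adversarial perimeter. The level-set decomposition in Appendix E is due to Li & Telgarsky (2023), and we reprove it for unbounded domains. Lemma B.1 adapts the displacement interpolation of McCann (1997). Our hull is modeled on minimizing hulls in geometric measure theory. Upgrading an approximate junta structure to an exact one is also a theme in extremal combinatorics (Keller & Lifshitz, 2021).

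## 7. Conclusion

Under our assumptions, feature pruning is a property of the $\ell_\infty$-adversarial objective and needs no linearity. At the optimum, nearly all robust predictions share a sufficient reason of dimension-free size.

The results concern population risk and give no training algorithm. The bound $k(\delta)$ is far too large for practical use. Exponential dependence on $1/\varepsilon$ is unavoidable, but the right power of $1/\varepsilon$ in the exponent, between 2 and 10, remains open. So does the case of strongly dependent features.

## Appendix A. Preliminaries

Put $r=2\varepsilon$. For $S\subset\Omega$, let

$$N(S)=\{x\in\Omega:\|x-x'\|\le r\text{ for some }x'\in S\},$$

and use the same notation in $\Omega_J$. Call $(U,V)$ *separated* if $U\cap N(V)=\emptyset$. Neighborhoods of Borel sets, and partial infima of Borel functions, are universally measurable. We freely replace $U$ and $V$ by Borel subsets of the same measure.

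**Matching duality** (Strassen, 1965; Kellerer, 1984). Let $\nu_0,\nu_1$ be finite Borel measures on $\mathbb R^d$ and let $E\subset\mathbb R^d\times\mathbb R^d$ be closed. Then

$$\sup_\pi\pi(E)=\inf\{\nu_0(X_0)+\nu_1(Y_0):E\subset(X_0\times\mathbb R^d)\cup(\mathbb R^d\times Y_0)\}.\tag{A.1}$$

Here $\pi$ ranges over measures whose marginals are at most $\nu_0$ and $\nu_1$, and $X_0,Y_0$ are Borel.

**Fibers.** Given $J$, we can write $x=(x_J,Bx_J+z)$, with $z$ independent of $x_J$ and

$$\|Bw\|\le(1-\alpha)\|w\|\quad\text{for all }w.\tag{A.2}$$

In case (a), take $B=0$. In case (b), take $B=-\Theta_{II}^{-1}\Theta_{IJ}$. Reading $\Theta_{II}Bw+\Theta_{IJ}w=0$ at a coordinate where $|(Bw)_i|$ is largest gives $\|Bw\|\le(1-\alpha)\max(\|Bw\|,\|w\|)$. This implies (A.2).

In both cases the law $\nu$ of $z$ is the image of a standard Gaussian under a map that is $\sigma$-Lipschitz for the Euclidean norm. The *fiber* of $U$ over $x_J$ is $\{z:(x_J,Bx_J+z)\in U\}$. We write $u(x_J)$ and $v(x_J)$ for the $\nu$-measures of the fibers of $U$ and $V$.

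**Lemma A.1.** *Let $(U,V)$ be separated and $\|x_J-x'_J\|\le r$. Then $1-u(x_J)\ge v(x'_J)$. If $\Gamma\ge2$ and $v(x'_J)\le\theta(\Gamma):=\exp(-C\Lambda^2\log^2\Gamma)$, then $1-u(x_J)\ge\Gamma v(x'_J)$.*

*Proof.* By (A.2), the fiber of $U$ over $x_J$ misses the $\alpha r$-neighborhood of the fiber of $V$ over $x'_J$. Let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry gives

$$1-u(x_J)\ge\Phi(a+2/\Lambda),\qquad a=\Phi^{-1}(v(x'_J)).$$

This proves the first claim. For $s<0$ we have $(\log\Phi)'(s)\ge|s|$. Hence $\Phi(a+2/\Lambda)\ge\Gamma\Phi(a)$ whenever $a\le-2-\frac\Lambda2\log\Gamma$, which holds if $\Phi(a)\le\theta(\Gamma)$. ∎

## Appendix B. Interpolating a Matching

**Lemma B.1.** *Let $X,Y\subset\Omega$ be Borel, $b>0$ and $A\ge1$. Suppose a measure $\pi$ of mass $\kappa$ is concentrated on $E=\{(x,x')\in X\times Y:\|x-x'\|\le b\}$ and has marginals at most $\mu$ and $A\mu$. For $t\in[0,1]^d$, put*

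$$Z_t=\{x+t\odot(x'-x):(x,x')\in E\},$$

*where $\odot$ is the entrywise product.*

1. *If all entries of $t$ equal $s$, then $\mu(Z_t)\ge\kappa A^{-s}$.*
2. *If $\mu$ is a product measure and $A=1$, then $\mu(Z_t)\,\mu(Z_{1-t})\ge\kappa^2$ for every $t$.*

*Proof.* Discarding arbitrarily little mass, assume that $X$ and $Y$ are compact. Any open set containing $Z_t$ then also contains the corresponding sets for nearby values of $t$ and $b$. So it suffices to treat $t\in(0,1)^d$, with $Z_t$ and $Z_{1-t}$ defined using an arbitrary $b'>b$.

*The transport map.* Let $\varphi$ be the density of $\mu$. Let $q_0\le\varphi$ and $q_1\le A\varphi$ be the marginal densities of $\pi$. Transport $q_0$ to $q_1$ optimally for the cost

$$c(w)=\sum_i\big(w_i^2+(w_i/b)^{2n}\big).$$

By Gangbo & McCann (1996), the optimal plan is given by a map $T$ that is injective and $c$-cyclically monotone on a set of full $q_0$-measure. There is also a locally semiconcave potential $\psi$ such that, for $q_0$-almost every $x$, the function $x'\mapsto c(Tx-x')-\psi(x')$ is minimized at $x$.

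The optimal cost is at most that of $\pi$, hence at most $\kappa d(b^2+1)$. Thus the $q_0$-mass of $X'=\{x:\|Tx-x\|\le b'\}$ tends to $\kappa$ as $n\to\infty$.

*Its Jacobian.* By Alexandrov's theorem, $\nabla\psi$ has a symmetric derivative almost everywhere. The minimizing property gives

$$\nabla\psi(x)=-\nabla c(Tx-x),\qquad\nabla^2\psi(x)\preceq H:=\nabla^2c(Tx-x).$$

Therefore

$$\nabla T=H^{-1/2}SH^{1/2},\qquad S=\mathrm{Id}-H^{-1/2}\,\nabla^2\psi\,H^{-1/2}\succeq0.$$

The area formula for injective, approximately differentiable maps gives $q_0=q_1(T)\det S$ almost everywhere on $\{q_0>0\}$. In particular $S\succ0$ there, and

$$\varphi(Tx)\det S\ge q_0(x)/A.\tag{B.1}$$

*The interpolated map.* Put $T_tx=x+t\odot(Tx-x)$. This map is injective on a set of full measure. To see this, suppose $T_tx=T_tx'$, and let $w=Tx-x$ and $w'=Tx'-x'$. Exchanging the two destinations produces the displacements $w'+t\odot(w-w')$ and $w-t\odot(w-w')$. Since $c$ is a sum of strictly convex functions of single coordinates, this lowers the cost unless $w=w'$. Hence $w=w'$ and $x=x'$.

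The matrix $H$ is diagonal, so it commutes with $\operatorname{diag}(t)$. Consequently

$$\mu(Z_t)\ge\int_{X'}\varphi(T_tx)\,|j_t(x)|\,dx,\qquad j_t=\det\big(\mathrm{Id}+\operatorname{diag}(t)(S-\mathrm{Id})\big).\tag{B.2}$$

*Part 1.* We have $j_t\ge(\det S)^s$, and log-concavity gives $\varphi(T_tx)\ge\varphi(x)^{1-s}\varphi(Tx)^s$. By (B.1), the integrand in (B.2) is at least $q_0A^{-s}$. Let $n\to\infty$.

*Part 2.* Log-concavity in each coordinate gives $\varphi(T_tx)\varphi(T_{1-t}x)\ge\varphi(x)\varphi(Tx)$. We claim that also $j_tj_{1-t}\ge\det S$. Put

$$P=\tfrac12(S+\mathrm{Id}),\qquad Q=(S-\mathrm{Id})(S+\mathrm{Id})^{-1},\qquad\Xi=2\operatorname{diag}(t)-\mathrm{Id}.$$

The matrix $Q$ is symmetric with operator norm below 1, and $\Xi$ is a contraction. The matrices defining $j_t$ and $j_{1-t}$ are $(\mathrm{Id}\pm\Xi Q)P$. Also $S=(\mathrm{Id}+Q)P$ and $\mathrm{Id}=(\mathrm{Id}-Q)P$. Hence

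$$\log\frac{j_tj_{1-t}}{\det S}=\log\frac{\det(\mathrm{Id}-(\Xi Q)^2)}{\det(\mathrm{Id}-Q^2)}=\sum_{l\ge1}\frac{\operatorname{tr}(Q^{2l})-\operatorname{tr}((\Xi Q)^{2l})}{l}\ge0,$$

by Hölder's inequality for Schatten norms. Cauchy–Schwarz in (B.2), together with (B.1), now gives $\sqrt{\mu(Z_t)\mu(Z_{1-t})}\ge\int_{X'}q_0$. Let $n\to\infty$. ∎

The next lemma widens the gap between separated sets while removing almost nothing from one of them.

**Lemma B.2.** *Let $(U,V)$ be separated, $A\ge2$, $\delta\in(0,1)$ and $\tau=\delta r/(3\log A)$. There are Borel sets $U'\subset U$ and $V'\subset V$, at distance at least $r+\tau$, with $\mu(U\setminus U')\le\delta$ and $\mu(V\setminus V')\le\delta/A$.*

*Proof.* Put $b=r+\tau$. Let $\pi$ have mass $\kappa$, be concentrated on $\{\|x-x'\|\le b\}$, and have marginals at most $\mu|_U$ and $A\mu|_V$.

Suppose $x\in U$, $x'\in V$ and $\|x-x'\|\le b$. The distance from $x+s(x'-x)$ to $V$ lies between $r-sb=(1-s)b-\tau$ and $(1-s)b$. So Lemma B.1 gives

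$$\kappa A^{-s}\le\mu\{(1-s)b-\tau\le\operatorname{dist}(\cdot,V)\le(1-s)b\}.$$

Integrating over $s\in[0,1]$ yields $\kappa/(2\log A)\le\tau/b$, so $\kappa\le2\delta/3$. By (A.1), there is a cover with $\mu(U\cap X_0)+A\mu(V\cap Y_0)\le\delta$. Take $U'=U\setminus X_0$ and $V'=V\setminus Y_0$. ∎

## Appendix C. A Junta Lemma with Exponential Tails

**Lemma C.1.** *Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|$, and let $0<\tau\le\sigma$ and $\eta\in(0,1)$. There are a set $J$ with $|J|\le\exp\big(C(\sigma/\tau)^2\log^2(2/\eta)\big)$ and a function $f_J$ of $x_J$ such that $\mu\{|f-f_J|>\tau\}\le\eta$.*

*Proof.* Fix an integer $D\ge1$ and let $J=\{i:\mathbb E|\partial_if|>2^{-6D}\}$. Since $\|\nabla f\|_1\le1$, we have $|J|\le2^{6D}$.

We first show that every bounded Lipschitz $h$ with $|\partial_ih|\le|\partial_if|$ for all $i\in I$ satisfies

$$\mathbb E\operatorname{Var}(h\mid x_J)\le\frac{\sigma^2}{D}\,\mathbb E\|\nabla h\|_2^2+\sigma^22^{-D}.\tag{C.1}$$

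Write $x=\Psi(\xi)$, where $\xi$ is standard Gaussian, $x_J$ is a bijective function of $\xi_J$, and $z$ is a function of $\xi_I$. We take $\Psi$ coordinatewise in case (a) and affine in case (b). In both cases it is $\sigma$-Lipschitz for the Euclidean norm.

The left side of (C.1) is the sum of the squared Hermite coefficients of $h\circ\Psi$ that involve a coordinate in $I$. Degrees above $D$ contribute at most $\sigma^2\mathbb E\|\nabla h\|_2^2/D$. The other degrees contribute at most

$$\sum_{i\in I}\|\Pi\,\partial_i(h\circ\Psi)\|_{L^2}^2,$$

where $\Pi$ projects onto degrees below $D$.

Gaussian hypercontractivity gives $\|\Pi\zeta\|_{L^2}^2\le2^D\|\zeta\|_{L^{3/2}}^2$ for every $\zeta$. In case (a), $|\partial_i(h\circ\Psi)|\le\sigma|\partial_ih|\circ\Psi$. In case (b), the two gradients in the coordinates $I$ differ by a constant matrix of norm at most $\sigma$, which commutes with $\Pi$. Either way the sum is at most

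$$\sigma^22^D\sum_{i\in I}\big(\mathbb E|\partial_ih|^{3/2}\big)^{4/3}\le\sigma^22^D\sum_{i\in I}\big(\mathbb E|\partial_if|\big)^{4/3}\le\sigma^22^{-D}.$$

This proves (C.1).

Let $f_J(x_J)$ be the lower median of $f(x_J,Bx_J+z)$ over $z\sim\nu$. By (A.2) it is 1-Lipschitz. Put $a=4\sigma/\sqrt D$ and $q_j=\mu\{f-f_J>ja\}$ for integers $j\ge0$. Apply (C.1) to

$$h=\min\big((f-f_J-ja)_+,\,a\big).$$

This function vanishes on at least half of every fiber, so $\mathbb E\operatorname{Var}(h\mid x_J)\ge\frac12\mathbb Eh^2\ge a^2q_{j+1}/2$. Also $\mathbb E\|\nabla h\|_2^2\le4q_j$. Therefore

$$q_{j+1}\le q_j/2+D2^{-D}/8,\qquad\text{so}\qquad q_j\le2^{-j}+D2^{-D}/4.$$

The same argument applies to $f_J-f$. Take $D=\lceil C(\sigma/\tau)^2\log^2(2/\eta)\rceil$ and $j=\lfloor\tau/a\rfloor$. ∎

## Appendix D. Proof of Theorem 3.1

**Definition TIGHT.** A separated pair $(U,V)$ is *$(K,\Delta)$-tight* if every Borel $V'\subset V$ satisfies

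$$\mu\big(\Omega\setminus(U\cup N(V'))\big)\le K\big(\mu(V\setminus V')+\Delta\big).\tag{D.1}$$

In words, abandoning part of $V$ frees only a proportional amount of room for $U$.

**Proposition D.1.** *Let $K\ge2$, $\delta\in(0,1)$ and $k_0=\exp\big(C\Lambda^{10}\delta^{-2}\log^8(K/\delta)\big)$. Suppose $(U,V)$ is $(K,\Delta)$-tight with $\Delta\le1/k_0$. Then there are $J$ with $|J|\le k_0$ and $G\subset\Omega_J$ such that*

$$\mu(U\setminus G)\le\delta,\qquad\mu(G\setminus U)\le2K\Delta.$$

*Proof.* It suffices to prove the first bound with $6\delta$ in place of $\delta$. Put

$$\Gamma=2K/\delta,\qquad\theta=\theta(\Gamma),\qquad A=K/\theta,\qquad\tau=\frac{\delta r}{3\log A}.$$

If the constant in $k_0$ is large enough, then $K\Delta\le\theta\delta$.

*Step 1: choosing the features.* Take $U',V'$ from Lemma B.2. Apply Lemma C.1 to $f=\min(\operatorname{dist}(\cdot,V'),r+\tau)$, with accuracy $\tau/3$ and failure probability $\theta\delta$. Both $\log A$ and $\log(2/(\theta\delta))$ are $O(\Lambda^2\log^2\Gamma)$, so the resulting set has $|J|\le k_0$.

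Let $Y=\{f_J\le r+\tau/2\}$, which is a cylinder. We have $f\le r$ on $N(V')$ and $f=r+\tau$ on $U'$. Hence

$$\mu(N(V')\setminus Y)\le\theta\delta,\qquad\mu(U\cap Y)\le2\delta.$$

By (D.1),

$$\mu\big(\Omega\setminus(U\cup Y)\big)\le\theta\delta+K(\delta/A+\Delta)\le3\theta\delta.$$

Let $W=\{x_J:v(x_J)>\theta\}$. By Lemma A.1, $1-u\ge\theta$ on $N(W)$. The last display then gives $\mu(N(W)\setminus Y)\le3\delta$, and so

$$\mu(U\cap N(W))\le5\delta.\tag{D.2}$$

*Step 2: the hull.* Among Borel sets $S$ with $W\subset S\subset\Omega_J$, minimize

$$\mu(N(S))-\delta\mu(S).$$

To see that a minimizer exists, let $e(S)\ge0$ be the excess over the infimum. We have $N(S\cup S')=N(S)\cup N(S')$ and $N(S\cap S')\subset N(S)\cap N(S')$. Therefore

$$e(S\cap S')+e(S\cup S')\le e(S)+e(S').$$

Choose $S_n$ with $e(S_n)\le2^{-n}$. Then $e(\bigcap_{j\ge n}S_j)\le2^{1-n}$. These intersections increase with $n$, and their union $\widehat W$ has $e(\widehat W)=0$.

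Put $G=\Omega_J\setminus N(\widehat W)$. Comparing $\widehat W$ with $W$ gives $\mu(N(\widehat W)\setminus N(W))\le\delta$. By (D.2), $\mu(U\setminus G)\le6\delta$.

Comparing $\widehat W$ with $\widehat W\cup S$ gives

$$\mu(G\cap N(S))\ge\delta\mu(S)\quad\text{for every Borel }S\subset\Omega_J\setminus\widehat W.\tag{D.3}$$

*Step 3: the part of $V$ outside the hull.* For $s>0$, let $W_s=\{x_J\notin\widehat W:v(x_J)>s\}$. Since $v\le\theta$ outside $\widehat W$, Lemma A.1 gives $1-u\ge\Gamma s$ on $N(W_s)$. By (D.3),

$$\mu(G\setminus U)=\int_G(1-u)\,d\mu\ \ge\ \Gamma\int_0^1\mu(G\cap N(W_s))\,ds\ \ge\ \Gamma\delta\int_0^1\mu(W_s)\,ds=2K\mu(V\setminus\widehat W).$$

On the other hand, (D.1) applied to the subset $V\cap\widehat W$ gives

$$\mu(G\setminus U)\le K\mu(V\setminus\widehat W)+K\Delta.$$

Together these yield $\mu(G\setminus U)\le\frac12\mu(G\setminus U)+K\Delta$, as required. ∎

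**Proof of Theorem 3.1.** Fix $c$, and put $U=U_c$ and $V=\bigcup_{c'\ne c}U_{c'}$. This pair is separated, because two $\varepsilon$-cubes whose centers are within $r$ intersect.

Let $V'\subset V$ be Borel and let $S\subset\Omega\setminus(U\cup N(V'))$ be compact. Redefine $F$ to equal $c$ on $S+[-\varepsilon,\varepsilon]^d$. All points of $U\cup V'$ keep their robust predictions, and all points of $S$ are now robustly assigned to $c$. The robust error falls by at least $\rho\mu(S)-\mu(V\setminus V')$, so this quantity is at most $\Delta$. Taking the supremum over $S$ shows that $(U,V)$ is $(1/\rho,\Delta)$-tight.

Apply Proposition D.1 to each class with tolerance $\delta/m$, and let $J$ be the union of the resulting feature sets. This proves the two measure bounds.

Suppose now that $\Delta=0$. By Fubini's theorem, after removing a null set from $G_c$, every $x_J\in G_c$ has $(x_J,x_I)\in U_c$ for almost every $x_I\in\Omega_I$. Given $x'$ as in the theorem, choose such an $x_I$ within $\varepsilon$ of $x'_I$. Then $F(x')=c$. ∎

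## Appendix E. Proof of Theorem 3.2

Write $P_\pm(S)=P(x\in S,\,y=\pm1)$ and $L=\log\frac{1-\rho}\rho$. For a separated pair, define

$$\mathcal E_s(U,V)=g'(-s)P_+(\Omega\setminus U)+g'(s)P_-(\Omega\setminus V).$$

Let $\mathcal E_s^*$ be its infimum over separated pairs. For any score function $F$, the sets $U_s=\{M_+>s\}$ and $V_s=\{M_-\ge-s\}$ are separated, and Fubini's theorem gives

$$R(F)=\int_{\mathbb R}\mathcal E_s(U_s,V_s)\,ds.\tag{E.1}$$

**Lemma E.1.** *If $F$ minimizes $R$, then $|M_\pm|\le L$ almost everywhere. For almost every $s\in[-L,L]$, both $(U_s,V_s)$ and $(V_s,U_s)$ are $(\rho^{-2},0)$-tight.*

*Proof.* Separated sets are disjoint, and $g'(s)+g'(-s)=1$. Hence

$$\mathcal E_s(U,V)-\mathcal E_s(\emptyset,\Omega)\ge\int_{\Omega\setminus V}\big(g'(s)-P(y=1\mid x)\big)\,d\mu.$$

For $s>L$ the integrand is positive, so $(\emptyset,\Omega)$ is the only optimal pair up to null sets. The same holds for $(\Omega,\emptyset)$ when $s<-L$.

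We next show that $\inf R=\int\mathcal E_s^*\,ds$. Take a grid $-L=s_0<\dots<s_n=L$ of mesh $h$. Choose compact separated pairs $(U^j,V^j)$, $1\le j\le n$, whose excesses over $\mathcal E^*_{s_j}$ sum to at most $h$.

Let $\widetilde U^j$ consist of the points lying in at least $j$ of the sets $U^l$. Let $\widetilde V^j$ consist of the points lying in at least $n+1-j$ of the sets $V^l$. Each new pair is separated, by the pigeonhole principle. Since $g'$ is increasing, this rearrangement does not increase the total cost. So each new pair has excess at most $h$.

Define

$$\widetilde F(x)=\max\big(\{-L\}\cup\{s_j:\operatorname{dist}(x,\widetilde U^j)\le\varepsilon\}\big).$$

For $s\in[s_{j-1},s_j)$, its two level sets contain $\widetilde U^j$ and $\widetilde V^j$. For $|s|>L$, they are optimal. Since $\mathcal E_s$ is $\frac14$-Lipschitz in $s$, (E.1) gives $R(\widetilde F)\le\int\mathcal E_s^*\,ds+4Lh$. Let $h\to0$.

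It follows that, for a minimizer $F$, the pair $(U_s,V_s)$ is optimal for almost every $s$. The levels $|s|>L$ give $|M_\pm|\le L$.

For $|s|\le L$, both weighted measures in $\mathcal E_s$ have densities in $[\rho^2,1]$ with respect to $\mu$. Comparing $(U_s,V_s)$ with $(\Omega\setminus N(V'),V')$ gives (D.1) with $K=\rho^{-2}$ and $\Delta=0$. The other order is symmetric. ∎

**Proof of Theorem 3.2.** First note that the infimum defining $M_y^J$ is also an essential infimum. Indeed, a point within $\varepsilon$ of some $z$ in the open box $\Omega_I$ is within $\varepsilon$ of a set of such $z$ of positive measure. In particular, $M_y^J\ge-L$ almost everywhere.

Put $h=\delta/4$ and $\delta'=\delta/(8L+4)$. Choose a translate of $h\mathbb Z$ such that Lemma E.1 applies at all its points in $(-L,L)$. At each of these levels, apply Proposition D.1 with tolerance $\delta'$ to both orderings of the pair. Let $J$ be the union of the resulting feature sets. There are at most $2(2L/h+1)$ of them, so $|J|\le k(\delta)$.

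At a grid level $s$, we have $M_+^J\ge s$ almost everywhere on the cylinder contained in $U_s$. Thus $\mu\{M_+>s>M_+^J\}\le\delta'$. The length of the interval $(M_+^J,M_+)$ is at most $h$ times one more than the number of grid levels inside it. Therefore

$$\mathbb E[M_+-M_+^J]\le h+(2L+h)\delta'\le\delta/2.$$

The same holds for $M_-$, so $\operatorname{Gap}(J)\le\delta$. The risk bound follows because $g$ is 1-Lipschitz.

Finally, take two minimizers and clip them to $[-L,L]$, which leaves their margins unchanged almost everywhere. The margin of their average is at least the average of their margins. Strict convexity of $g$ and LABEL-NOISE force their margins to agree almost everywhere. So one set $J$ serves all minimizers. ∎

## Appendix F. Proof of Theorem 4.1

Here $\mu$ is a product measure. The key step is a reverse Poincaré inequality that holds for every group of features.

**Lemma F.1.** *Suppose $(U,V)$ and $(V,U)$ are $(K,0)$-tight, with $K\ge1$. For $J\subset[d]$ and $0<\tau<r/2$, let*

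$$X_\tau=\{x\in\Omega\setminus U:\text{ some }\bar x\in U\text{ has }\bar x_J=x_J\text{ and }\|\bar x-x\|\le\tau\}.$$

*Then*

$$\mu(X_\tau)\le\frac{K^2\tau}{2(r-2\tau)}\,\mathbb E\big[u(1-u)+v(1-v)\big].$$

*Proof.* Apply (A.1) to $\mu|_{X_\tau}/K$ and $\mu|_V$, with the relation $\|x-x'\|\le r$. For any cover $(X_0,Y_0)$, the set $X_\tau\setminus X_0$ misses $U\cup N(V\setminus Y_0)$. By tightness, its measure is at most $K\mu(V\cap Y_0)$. Every cover therefore costs at least $\mu(X_\tau)/K$. By (A.1) and Lemma B.1,

$$\mu(Z_t)+\mu(Z_{1-t})\ge2\mu(X_\tau)/K\quad\text{for all }t\in[0,1]^d.\tag{F.1}$$

Define

$$D_V(x)=\inf\{\|x_I-x'_I\|:x'\in V,\ \|x_J-x'_J\|\le r\},$$

and define $D_U$ likewise. These functions are 1-Lipschitz in $x_I$ where finite. By separation, $D_V\ge r$ on $U$ and $D_U\ge r$ on $V$. In particular, $D_V\ge r-\tau$ on $X_\tau$.

Fix $s\in(\tau,r-\tau)$, and let $t$ equal $0$ on $J$ and $1-s/r$ on $I$. Take $x\in X_\tau$ and $x'\in V$ with $\|x-x'\|\le r$.

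- The corresponding point of $Z_t$ has $J$-part $x_J$. Its $I$-part is within $r-s$ of $x_I$ and within $s$ of $x'_I$. So $s-\tau\le D_V\le s$ there.
- The corresponding point of $Z_{1-t}$ has $J$-part $x'_J$. Its $I$-part is within $r-s$ of $x'_I$ and within $s+\tau$ of $\bar x_I$. So $s\le D_U\le s+\tau$ there.

Integrating (F.1) over $s$ gives

$$2(r-2\tau)\,\mu(X_\tau)/K\le\tau\big(\mu\{0<D_V<r\}+\mu\{0<D_U<r\}\big).\tag{F.2}$$

Let $v^+(x_J)=\sup_{\|x'_J-x_J\|\le r}v(x'_J)$. The fiber of $\{D_V=0\}$ has measure at least $v^+$, and $\{D_V<r\}$ misses $U$. Hence

$$\mu\{0<D_V<r\}\le\mathbb E[1-u-v^+]\le\mathbb E[(1-u)(1-v^+)].$$

Tightness with $V'=V\cap\{v>a\}$ gives

$$\mathbb E\big[(1-u)\mathbf 1_{v^+\le a}\big]\le K\,\mathbb E\big[v\mathbf 1_{v\le a}\big].$$

Integrating over $a\in[0,1]$, we obtain $\mathbb E[(1-u)(1-v^+)]\le K\,\mathbb E[v(1-v)]$. The symmetric bound holds for $D_U$. Substitute both into (F.2). ∎

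**Proof of Theorem 4.1.** Let $x^{(i)}$ be $x$ with coordinate $i$ resampled, and put $\operatorname{Inf}_i(f)=\mathbb E|f(x)-f(x^{(i)})|$. The value $\mathrm{SH}_i$ is an average of differences, each distributed as $M_y(x)-M_y(x^{(i)})$. So $\mathbb E|\mathrm{SH}_i|\le\operatorname{Inf}_i(M_y)$.

If $f$ is Lipschitz in $x_i$, then

$$\operatorname{Inf}_i(f)\le\sqrt{\pi/2}\;\sigma\,\mathbb E|\partial_if|.$$

To see this, write the two values of $x_i$ as images of independent Gaussians $\xi,\xi'$, and integrate the derivative along $\xi\cos s+\xi'\sin s$ for $0\le s\le\pi/2$.

For a pair as in Lemma F.1, let $f_\tau=(1-d_U/\tau)_+$, where $d_U$ is the distance to $U$ within a fiber. Then $|f_\tau-\mathbf 1_U|\le\mathbf 1_{X_\tau}$, and $\sum_{i\in I}|\partial_if_\tau|\le\mathbf 1_{X_\tau}/\tau$ almost everywhere. Letting $\tau\to0$ in Lemma F.1 gives

$$\sum_{i\in I}\operatorname{Inf}_i(\mathbf 1_U)\le\sqrt{\frac\pi2}\,\frac{\sigma K^2}{4\varepsilon}\,\mathbb E\big[u(1-u)+v(1-v)\big].\tag{F.3}$$

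By Lemma E.1, this applies to $(U_s,V_s)$ with $K=\rho^{-2}$, for almost every $s\in[-L,L]$.

Let $u_s,v_s$ be the fiber measures of these sets. If $u_s(x_J)<1$, then $M_+^J\le s$. So $\mathbb E[u_s(1-u_s)]\le\mu\{M_+>s\ge M_+^J\}$. Together with the analogous bound for $v_s$, this gives

$$\int_{-L}^L\mathbb E\big[u_s(1-u_s)+v_s(1-v_s)\big]\,ds\le\operatorname{Gap}(J).\tag{F.4}$$

Since $\operatorname{Inf}_i(M_+)=\int_{-L}^L\operatorname{Inf}_i(\mathbf 1_{U_s})\,ds$, the Shapley bound follows from (F.3) and (F.4).

If $F$ is Lipschitz, so is $M_+$. Let $M^\tau(x)$ be the supremum of $M_+(x_J,z)$ over $z\in\Omega_I$ with $\|z-x_I\|\le\tau$. Integrating Lemma F.1 over the levels and using (F.4) gives

$$\mathbb E[M^\tau-M_+]\le\frac{\tau\operatorname{Gap}(J)}{2\rho^4(r-2\tau)}.$$

Almost everywhere, $(M^\tau-M_+)/\tau\to\sum_{i\in I}|\partial_iM_+|$ as $\tau\to0$. Fatou's lemma gives the gradient bound. The case $y=-1$ is symmetric. ∎

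## Appendix G. Proof of Proposition 5.1

Suppose the conclusion of Theorem 3.1 holds with $\Delta=0$ and $\delta=0.1$. Predicting $c$ on $G_c$ then gives a function of $x_J$ whose ordinary error is at most the optimal robust error plus $0.1$.

**(a)** Let $d=\lfloor e^{c'/\varepsilon^2}\rfloor$, and let $a$ be the median of $\max_ix_i$. Take the label $\operatorname{sgn}(\max_ix_i-a)$, flipped with probability $1/4$. The density of the maximum is $O(\sqrt{\log d})$. For small $c'$, the optimal robust error is therefore at most $0.26$.

Suppose $|J|\le d/10$. With probability at least $2^{-0.1}$, all coordinates in $J$ are below $a$. Given such an $x_J$, each clean label has probability at least $1-2^{-0.9}$. Every function of $x_J$ thus has clean error above $0.43$ and noisy error above $0.46$. This exceeds $0.36$, so $|J|>d/10$.

**(b)** Take the label $\operatorname{sgn}\sum_ix_i$, flipped with probability $1/4$. The optimal robust error is again at most $0.26$. If $|J|\le d/10$, every function of $x_J$ has clean error at least $\pi^{-1}\arccos\sqrt{0.1}>0.39$. Its noisy error is then above $0.44$, which exceeds $0.36$.

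**(c)** Take the label $\operatorname{sgn}\sum_ix_i$ with no noise. Setting $F=-1$ on $\{\sum_ix_i<-\varepsilon d\}$ harms no positive example. So, for every minimizer, $U_-$ contains almost all of $\{\sum_ix_i<-2\varepsilon d\}$.

If $J\ne[d]$, every cylinder of positive measure meets this half-space in positive measure. Hence $G_+$ is null, and by symmetry so is $G_-$. But comparison with a constant classifier gives $\mu(U_+\cup U_-)\ge1/2>\delta$.

**(d)** Take a minimizer and redefine it as $\operatorname{sgn}\sum_ix_i$ on $\{|\sum_ix_i|>t\}$. Its excess tends to zero as $t\to\infty$. Every cylinder of positive measure over $J\ne[d]$ now meets both robust regions in positive measure, so it lies in neither. ∎
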